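# THE PRICE OF SPEED IN LASSO SCREENING FROM CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a screening test for a normalized lasso problem sees the correlations of every codeword with $k$ probe vectors. These numbers confine the dual solution to a smallest region, of radius $r_*$, which defines the strongest safe test. That test rejects every codeword whose dual constraint has margin above $2r_*$. We determine how much of this power survives in polynomial time, in the worst case. If at least four dimensions are unprobed, a single dome in $\mathbb R^{k+1}$ rejects every codeword of margin above $(1+o(1))\,r_*\sqrt{\ln(1/r_*)}$, where the regularization parameter $\lambda$ is fixed and $r_*\to0$. The dome is found in time linear in the number of codewords and polynomial in $k$. Unless P = NP, no polynomial-time safe test lowers the leading constant 1 for all $\lambda$. Both results extend to tests that also know a solver's residuals, provided codeword norms are known only through upper bounds.

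***Index Terms*—** Lasso, safe screening, dome test, computational complexity.

## 1. INTRODUCTION

Given unit vectors $\mathbf x,\mathbf b_1,\dots,\mathbf b_m\in\mathbb R^p$ and $0<\lambda\le1$, the lasso problem is

$$\min_{\mathbf w}\ \tfrac12\Big\|\mathbf x-\sum_i w_i\mathbf b_i\Big\|^2+\lambda\|\mathbf w\|_1. \tag{1}$$

A safe screening test uses partial information about the dictionary $\mathbf B=[\mathbf b_1,\dots,\mathbf b_m]$ to prove that certain codewords receive zero weight.

Xiang and Ramadge [1] described such tests through regions containing the dual solution of (1), and observed that tighter regions cost more time. Their dome test uses two correlations per codeword and strengthens the sphere tests of [2, 3]. Later regions use several half-spaces [4], variational inequalities [5], the duality gap [6], or cuts derived from a primal iterate [7, 8]. The construction in [9] unifies many of the resulting balls. These works compare each new region with earlier ones. They do not determine how far a region is from the best that the same correlations allow, or whether a fast test can reach that best.

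We answer both questions for any number of correlations. Let $r_*$ be the radius of the set of dual solutions compatible with what the test has seen. For small $r_*$ and fixed $\lambda$, our *lifted dome test* comes within a factor $(1+o(1))\sqrt{\ln(1/r_*)}$ of $r_*$ on every instance with at least four unprobed dimensions (Theorem 1). A Gap Safe sphere [6] built from the same information can have radius of order $\sqrt{r_*}$. We then show that improving the leading constant of our guarantee is NP-hard (Theorem 2). Making the best use of partial information is therefore intractable, although the lasso itself is solvable in polynomial time.

Several ingredients are borrowed. The number $r_*$ is a local radius of information in the sense of [10]. The ball-and-half-space form of the dome follows [1, 5, 7], and the midpoint ball that encloses it follows [9]. The logarithmic integral in Lemma 4 and the geometric ladder in §4 adapt ideas from Stackelberg pricing [11, 12].

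In §2 we identify the strongest test. We construct and analyze the lifted dome in §3, prove the matching lower bound in §4, and conclude in §5.

## 2. PRELIMINARIES

Put $\mathbf c=\mathbf x/\lambda$ and $\boldsymbol\omega=\mathbf w/\lambda$. After division by $\lambda^2$, the objective in (1) is $\frac12\|\mathbf c-\mathbf B\boldsymbol\omega\|^2+\|\boldsymbol\omega\|_1$. The dual solution $\tilde{\boldsymbol\theta}$ is the projection of $\mathbf c$ onto $\{\boldsymbol\theta:|\mathbf b_i^T\boldsymbol\theta|\le1\ \forall i\}$, and the optimal value is $\frac12\|\mathbf c\|^2-\frac12\|\mathbf c-\tilde{\boldsymbol\theta}\|^2$. Optimal pairs are characterized by dual feasibility together with

$$\mathbf c-\tilde{\boldsymbol\theta}=\sum_i\omega_i\mathbf b_i,\qquad \mathbf b_i^T\tilde{\boldsymbol\theta}=\operatorname{sign}\omega_i\ \text{ if }\omega_i\ne0. \tag{2}$$

In particular,

$$\|\boldsymbol\omega\|_1=\tilde{\boldsymbol\theta}^T(\mathbf c-\tilde{\boldsymbol\theta})\le\|\mathbf c\|^2/4\le\lambda^{-2}. \tag{3}$$

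The *margin* of $\mathbf b_i$ is $1-|\mathbf b_i^T\tilde{\boldsymbol\theta}|$. The core rejection test of [1] rejects exactly the codewords of positive margin. The region test $T_{\mathcal R}$ rejects $\mathbf b_i$ if $|\mathbf b_i^T\boldsymbol\theta|<1$ throughout $\mathcal R$.

Let the probes span a $k$-dimensional subspace $V$ containing $\mathbf x$. **We assume throughout that $p\ge k+4$.** Write

$$\mathbf b_i=\mathbf a_i+\mathbf z_i,\qquad \mathbf a_i\in V,\quad \mathbf z_i\perp V,\qquad \rho_i=\|\mathbf z_i\|=\sqrt{1-\|\mathbf a_i\|^2}.$$

Knowing the correlations is equivalent to knowing the $\mathbf a_i$. We call $(\mathbf x,\lambda,V,\mathbf a_1,\dots,\mathbf a_m)$ the *record*. The probes may have been chosen adaptively and may include codewords. In [1] they are $\mathbf x$ and the codeword most correlated with it.

A normalized dictionary is *consistent* if it produces the record. A test is a function of the record, and it is *safe* if the codewords it rejects have positive margin in every consistent dictionary. It may combine all $km$ correlations in any way.

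Let $\mathcal R_*$ be the compact set of dual solutions of consistent dictionaries. Let $r_*$ be the radius of its smallest enclosing ball, and put

$$\mu_i=\max_{\boldsymbol\theta\in\mathcal R_*}|\mathbf b_i^T\boldsymbol\theta|.$$

For $\boldsymbol\theta=\mathbf u+\boldsymbol\zeta$ with $\mathbf u\in V$ and $\boldsymbol\zeta\perp V$, define the *lift* of $\boldsymbol\theta$ to be $(\mathbf u,t)\in V\times\mathbb R$, where $t=\|\boldsymbol\zeta\|$. The set $\mathcal R_*$ is invariant under orthogonal maps of $V^\perp$. Hence $t\le r_*$ on $\mathcal R_*$, and $\mu_i$ is the maximum of $|\mathbf a_i^T\mathbf u|+\rho_it$ over $\mathcal R_*$. In particular, $\mu_i$ depends only on the record.

**Lemma 1.** *The test $T_{\mathcal R_*}$ is safe and rejects every codeword that any safe test rejects. It rejects all codewords of margin above $2r_*$.*

*Proof.* Safety is immediate. The last claim holds because $\mathcal R_*$ has diameter at most $2r_*$.

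Suppose $\mu_i\ge1$. Choose a consistent dictionary whose dual solution $\boldsymbol\theta$ has $|\mathbf a_i^T\mathbf u|+\rho_it\ge1$. If codeword $i$ has positive margin there, then $\omega_i=0$. Rotate $\mathbf z_i$ in $V^\perp$ until $|\mathbf b_i^T\boldsymbol\theta|=1$. Feasibility and (2) still hold, so the margin is now zero. No safe test can reject codeword $i$. ∎

Thus region tests lose no generality. What remains is the cost of finding the region.

## 3. THE LIFTED DOME TEST

Define two convex subsets of $V\times[0,\infty)$:

$$\mathcal F_1=\{(\mathbf u,t):\ |\mathbf a_i^T\mathbf u|-\rho_it\le1\ \ \forall i\},$$

$$\mathcal F_0=\Big\{(\mathbf u,t):\ \exists\,\boldsymbol\beta\ge0,\ \ \sum_i\beta_i=t,\ \ |\mathbf a_i^T\mathbf u|+\rho_it\le1+2\rho_i\beta_i\ \ \forall i\Big\}.$$

The first describes the case in which the unseen parts $\mathbf z_i$ reinforce each other. The second describes the case in which they cancel as far as their lengths permit.

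Let $\mathbf q_j=(\mathbf u_j,t_j)$ be the projection of $\hat{\mathbf c}=(\mathbf c,0)$ onto $\mathcal F_j$. The *lifted dome* is

$$\mathcal G=\{\mathbf q:\ (\hat{\mathbf c}-\mathbf q)^T(\mathbf q_0-\mathbf q)\le0,\ \ (\hat{\mathbf c}-\mathbf q_1)^T(\mathbf q-\mathbf q_1)\le0\}. \tag{4}$$

It is the ball with diameter $[\mathbf q_0,\hat{\mathbf c}]$, cut by a half-space. Put

$$(\bar{\mathbf u},\bar t)=\tfrac12(\mathbf q_0+\mathbf q_1),\qquad \Delta=\tfrac12\|\hat{\mathbf c}-\mathbf q_0\|^2-\tfrac12\|\hat{\mathbf c}-\mathbf q_1\|^2.$$

**Lemma 2.** *The lift of every point of $\mathcal R_*$ lies in $\mathcal G$. Moreover, $\mathcal G$ lies in the ball with center $(\bar{\mathbf u},\bar t)$ and radius $\sqrt\Delta$.*

*Proof.* Let $\mathbf q=(\mathbf u,t)$ be the lift of a dual solution with weights $\boldsymbol\omega$. Dual feasibility gives $\mathbf q\in\mathcal F_1$. The second inequality in (4) follows because $\mathbf q_1$ is a projection onto $\mathcal F_1$.

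By (2) and (3), we have $\hat{\mathbf c}-\mathbf q=(\sum_i\omega_i\mathbf a_i,-t)$ and $(\hat{\mathbf c}-\mathbf q)^T\mathbf q=\|\boldsymbol\omega\|_1$. Let $\boldsymbol\beta$ witness $\mathbf q_0\in\mathcal F_0$. Then

$$
\begin{aligned}
(\hat{\mathbf c}-\mathbf q)^T\mathbf q_0&\le\sum_i|\omega_i|(1+2\rho_i\beta_i-\rho_it_0)-tt_0\\
&=\|\boldsymbol\omega\|_1+\sum_j\beta_j\Big(2\rho_j|\omega_j|-\sum_i\rho_i|\omega_i|-t\Big).
\end{aligned}
$$

Since $t=\|\sum_i\omega_i\mathbf z_i\|$, each bracket is nonpositive by the reverse triangle inequality. This proves the first inequality in (4).

For any $\mathbf q\in\mathcal G$, the two inequalities can be rewritten as

$$\|\mathbf q-\mathbf q_0\|^2\le\|\hat{\mathbf c}-\mathbf q_0\|^2-\|\hat{\mathbf c}-\mathbf q\|^2,\qquad \|\mathbf q-\mathbf q_1\|^2\le\|\hat{\mathbf c}-\mathbf q\|^2-\|\hat{\mathbf c}-\mathbf q_1\|^2.$$

Averaging them and using convexity of the squared norm gives the ball. ∎

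The *lifted dome test* rejects $\mathbf b_i$ if both unit vectors $(\pm\mathbf a_i,\rho_i)$ have inner product below 1 with every point of $\mathcal G$. It is safe by Lemma 2, and the dome formulas of [4] evaluate it in $O(k)$ operations per codeword. It rejects at least those codewords for which

$$|\mathbf a_i^T\bar{\mathbf u}|+\rho_i\bar t+\sqrt\Delta<1. \tag{5}$$

To compare this test with $T_{\mathcal R_*}$, we first show that both $\mathbf q_0$ and $\mathbf q_1$ actually occur. We assume $r_*<1$. A ball of radius 1 or more rejects no unit codeword.

**Lemma 3.** *Suppose $r_*<1$, and fix a plane in $V^\perp$. For $j=0,1$, some consistent dictionary has all its $\mathbf z_i$ in this plane and has a dual solution with lift $\mathbf q_j$.*

*Proof.* Let $\mathbf e$ be a unit vector in the plane.

Since $\mathbf q_1\in\mathcal F_1$, we can choose the components $\mathbf z_i^T\mathbf e\in[-\rho_i,\rho_i]$ so that $\mathbf u_1+t_1\mathbf e$ is dual feasible. The other direction in the plane supplies the rest of each norm. Every dual feasible point lifts into $\mathcal F_1$, and lifting preserves distance to $\mathbf c$. So $\mathbf u_1+t_1\mathbf e$ is the dual solution.

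For $\mathbf q_0$, fix $s\in(r_*,1)$ and let $(\mathbf u,t)$ be the projection of $\hat{\mathbf c}$ onto $\mathcal F_0\cap\{t\le s\}$. This is a quadratic program in $(\mathbf u,t,\boldsymbol\beta)$ with linear constraints. Because $\rho_it<1$, at most one of the two signed constraints for codeword $i$ is tight. Let $\omega_i$ be its multiplier, taken with the corresponding sign. Let $\nu$ and $\eta\ge0$ be the multipliers of $\sum_i\beta_i=t$ and $t\le s$. Stationarity gives

$$\mathbf c-\mathbf u=\sum_i\omega_i\mathbf a_i,\qquad \nu=t+\eta+\sum_i\rho_i|\omega_i|,\qquad 2\rho_i|\omega_i|\le\nu,$$

with equality in the last relation when $\beta_i>0$. There are two cases.

(i) $t=0$. Then $\boldsymbol\beta=0$ and $\eta=0$, so none of the lengths $\rho_i|\omega_i|$ exceeds the sum of the others. They are the sides of a possibly degenerate planar polygon. Hence we can choose the $\mathbf z_i$ with $\sum_i\omega_i\mathbf z_i=0$. By (2), the dual solution is $\mathbf u$.

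(ii) $t>0$. If $\beta_j>0$, then $\rho_j|\omega_j|$ is more than half of $\sum_i\rho_i|\omega_i|$. So $j$ is unique and $\beta_j=t$. With the convention $\operatorname{sign}0=1$, set

$$\mathbf z_j=-\operatorname{sign}(\omega_j)\rho_j\mathbf e,\qquad \mathbf z_i=\operatorname{sign}(\omega_i)\rho_i\mathbf e\quad(i\ne j).$$

The point $\boldsymbol\theta=\mathbf u+t\mathbf e$ is dual feasible and has $\mathbf b_i^T\boldsymbol\theta=\operatorname{sign}\omega_i$ whenever $\omega_i\ne0$. Also $\mathbf c-\boldsymbol\theta=\sum_i\omega_i\mathbf b_i+\eta\mathbf e$. Thus $\boldsymbol\theta$ is the nearest point to $\mathbf c$ among dual feasible points with $\mathbf e^T\boldsymbol\theta\le s$. The dual solution satisfies this extra constraint, since $r_*<s$. It therefore equals $\boldsymbol\theta$.

In both cases $t\le r_*<s$. The constraint $t\le s$ is slack, so $(\mathbf u,t)=\mathbf q_0$ by convexity. ∎

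By Lemmas 2 and 3, $\Delta$ is exactly the range of the scaled optimal value over consistent dictionaries. The next lemma shows that this value cannot be uncertain unless the dual solution is uncertain too. Define

$$\Lambda=\sqrt{\tfrac12+\ln\frac1{\lambda^2r_*}}.$$

Expressions such as $r_*\Lambda$ are read as zero when $r_*=0$.

**Lemma 4.** *If $r_*<1$, then $\sqrt\Delta\le r_*\Lambda$.*

*Proof.* Apply Lemma 3 in two orthogonal planes of $V^\perp$, obtaining matrices $\mathbf Z_0$ and $\mathbf Z_1$ of unseen parts. For $\alpha\in[0,1]$, the unseen parts $\sqrt{1-\alpha}\,\mathbf Z_0+\sqrt\alpha\,\mathbf Z_1$ define another consistent dictionary. Its optimal value is

$$f(\alpha)=\min_{\boldsymbol\omega}\ \tfrac12\Big\|\mathbf c-\sum_i\omega_i\mathbf a_i\Big\|^2+\|\boldsymbol\omega\|_1+\tfrac{1-\alpha}2\|\mathbf Z_0\boldsymbol\omega\|^2+\tfrac\alpha2\|\mathbf Z_1\boldsymbol\omega\|^2,$$

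and $f(1)-f(0)=\Delta$. By (3), the minimum may be restricted to a fixed compact set, so $f$ is concave and Lipschitz. Wherever $f$ is differentiable, a minimizer $\boldsymbol\omega$ satisfies

$$f'(\alpha)=\tfrac12\|\mathbf Z_1\boldsymbol\omega\|^2-\tfrac12\|\mathbf Z_0\boldsymbol\omega\|^2.$$

We bound $\|\mathbf Z_1\boldsymbol\omega\|$ in two ways. First, it is at most $\lambda^{-2}$ by (3). Second, the dual solution at $\alpha$ belongs to $\mathcal R_*$, so its unseen component satisfies

$$(1-\alpha)\|\mathbf Z_0\boldsymbol\omega\|^2+\alpha\|\mathbf Z_1\boldsymbol\omega\|^2\le r_*^2.$$

Consequently,

$$\Delta\le\frac12\int_0^1\min\{\lambda^{-4},r_*^2/\alpha\}\,d\alpha=r_*^2\Lambda^2.\qquad∎$$

Together the lemmas give the upper bound.

**Theorem 1.** *Consider any record with $p\ge k+4$. The lifted dome test is safe, and the ball with center $\bar{\mathbf u}$ and radius $\bar t+\sqrt\Delta$ contains $\mathcal R_*$. If $r_*<1$, then:*

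*(a) this radius is at most $(1+\Lambda)r_*$;*

*(b) the test rejects every codeword with $\mu_i<1-\Lambda r_*$, and in particular every codeword of margin above $(2+\Lambda)r_*$.*

*Proof.* Safety and containment follow from Lemma 2. By Lemma 3, for $j=0,1$ we have $t_j\le r_*$ and $|\mathbf a_i^T\mathbf u_j|+\rho_it_j\le\mu_i$. Both bounds pass to the midpoint. Lemma 4 now gives (a), and it bounds the left side of (5) by $\mu_i+\Lambda r_*$. Finally, $\mu_i\le|\mathbf b_i^T\tilde{\boldsymbol\theta}|+2r_*$. ∎

The test is fast because both projections take place in dimension $k+1$. Eliminating $\boldsymbol\beta$ describes $\mathcal F_0$ by $t\ge0$, the constraints $|\mathbf a_i^T\mathbf u|\le1$ for $\rho_i=0$, and

$$\sum_{i:\rho_i>0}\Big(\frac{|\mathbf a_i^T\mathbf u|-1}{\rho_i}+t\Big)_+\le2t.$$

So each $\mathcal F_j$ has a separation oracle costing $O(mk)$. Each contains the ball of radius $1/4$ about $(0,1/4)$, and $\|\mathbf q_j\|\le1/\lambda$. The ellipsoid method [13] therefore finds both projections to accuracy $\xi$ in $O(k^3(m+k)\log(2/\lambda\xi))$ arithmetic operations, and in polynomial time in the bit model. Adding $O(\sqrt{\xi/\lambda})$ to the left side of (5) absorbs this error.

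A small example shows the gain over a duality gap. Let $V$ be a coordinate plane, and take

$$\mathbf x=(1,0),\quad \lambda=\tfrac14,\quad \mathbf b_{1,2}=\big(\tfrac12,\pm\tfrac{\sqrt3}2\big),\quad \mathbf a_3=\big(\tfrac{1+\delta}2,0\big).$$

For small $\delta>0$, condition (2) gives $\tilde{\boldsymbol\theta}=2\mathbf x-(\delta/\rho_3^2)\mathbf z_3$, so $r_*=\delta/\rho_3$. Any point that the record certifies as dual feasible has first coordinate at most $2/(1+\delta)$. Its duality gap against any primal point is $\Omega(\delta)$. Its Gap Safe sphere [6] thus has radius $\Omega(\sqrt{r_*})$.

### 3.1. Tests that also know residuals

A dynamic test [6–9] has further information, because it knows that certain probes are residuals $\mathbf x-\mathbf B\mathbf w$. We model this by adding to the record a subspace $\mathcal W\subset\mathbb R^m$ with $\mathbf B\mathcal W\subset V$. This covers any sequence of products with $\mathbf B$ and $\mathbf B^T$ in which each computed combination of codewords is also used as a probe.

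In this subsection, **norms are known only through the bounds $\|\mathbf b_i\|\le1$**. We keep $\rho_i=\sqrt{1-\|\mathbf a_i\|^2}$. A dictionary is now consistent if $\|\mathbf z_i\|\le\rho_i$ and $\sum_iw_i\mathbf z_i=0$ for all $\mathbf w\in\mathcal W$. Define $\mathcal R_*$ and $r_*$ accordingly, and let $\mu_i$ be the maximum of $|\mathbf a_i^T\mathbf u|+\rho_it$ over $\mathcal R_*$. Replace the two sets by

$$\mathcal F_0=\{(\mathbf u,0):\ |\mathbf a_i^T\mathbf u|\le1\ \forall i\},$$

$$\mathcal F_1=\{(\mathbf u,t):\ t\ge0,\ \exists\,\mathbf y\perp\mathcal W,\ |y_i|\le\rho_it,\ |\mathbf a_i^T\mathbf u+y_i|\le1\ \forall i\}.$$

Both projections are convex quadratic programs of polynomial size.

**Corollary 1.** *Theorem 1 holds in this model.*

*Proof.* A dual solution lifts into $\mathcal F_1$, with $y_i=\mathbf z_i^T\tilde{\boldsymbol\theta}$. The point $\mathbf u_0$ is dual feasible for every consistent dictionary, so the projection inequality for $\tilde{\boldsymbol\theta}$ gives the first condition in (4). Thus Lemma 2 holds.

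The choice $\mathbf z_i=0$ realizes $\mathbf q_0$. Let $\mathbf y$ witness $\mathbf q_1\in\mathcal F_1$, and take $\mathbf z_i=(y_i/t_1)\mathbf e$, or $\mathbf z_i=0$ if $t_1=0$. This makes $\mathbf u_1+t_1\mathbf e$ feasible, so it realizes $\mathbf q_1$ as in Lemma 3. The interpolated dictionaries in Lemma 4 remain consistent.

Finally, $\mathcal R_*$ is still invariant under orthogonal maps of $V^\perp$. If $(\mathbf u,t)$ is a lift from $\mathcal R_*$ and $(\tilde{\mathbf u},\tilde t)$ is the lift of $\tilde{\boldsymbol\theta}$, it follows that $\|(\mathbf u-\tilde{\mathbf u},\,t+\tilde t)\|\le2r_*$. Since $|\mathbf b_i^T\tilde{\boldsymbol\theta}|\ge|\mathbf a_i^T\tilde{\mathbf u}|-\rho_i\tilde t$, we again obtain $\mu_i\le|\mathbf b_i^T\tilde{\boldsymbol\theta}|+2r_*$. ∎

## 4. THE LIMIT OF FAST TESTS

We now reduce 3-SAT to improving Theorem 1. It helps to read dual coordinates as prices and weights as flows. A ladder of alternative routes keeps the dual solution within about $\delta$ of a fixed point. A satisfying assignment allows the unseen parts to close the ladder, which moves the solution by about $\delta\sqrt{\ln(1/\delta)}$.

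Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and let $\lambda=\varepsilon/2$. Take a formula on $n$ variables in which each clause has three distinct variables. By adding unused variables we may assume that $n$ is large. All asymptotics are as $n\to\infty$ with $\varepsilon$ fixed.

Put $\delta=n^{-3/\varepsilon}$ and $\tau=\delta/n$. Choose an integer $H$ within 1 of $(1-2\varepsilon)\varepsilon^{-1}\ln(1/\delta)$, and set

$$S=H\varepsilon\delta^2=(1-2\varepsilon+o(1))\,\delta^2\ln(1/\delta).$$

Choose a rational $\gamma$ between $(1-2\varepsilon)\sqrt S$ and $(1-\varepsilon)\sqrt S$. Let $N_h=\frac12(1-\varepsilon)^h$ for $0\le h<H$, and let $N_H=0$. Using $\ln(1-\varepsilon)\ge-\varepsilon/(1-\varepsilon)$, we find $N_{H-1}\ge\frac12\delta^{1-\varepsilon}$. Therefore

$$N_{H-1}\,\tau/n\ge n\delta^2/2\ge S. \tag{6}$$

The probed space has orthonormal vectors $\mathbf e_0$ and $\mathbf e_1$, a vector $\mathbf f_j$ for each variable, and a vector $\mathbf g_\ell$ for each literal. For each clause $C$ and each of the $2n$ literals $\ell$, put

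$$\mathbf g_{C,\ell}=\frac1n\Big(\sum_{\ell'\in C}\mathbf g_{\ell'}+(n-3)\mathbf g_\ell\Big).$$

The scaled target and the recorded parts of the codewords are

$$\mathbf c=(1/\varepsilon+6)\mathbf e_0+\mathbf e_1+\tau\sum_\ell\mathbf g_\ell,\qquad \mathbf a_i=\varepsilon\big((1-\varepsilon\kappa_i)\mathbf e_0+\mathbf d_i\big),$$

with $\mathbf d_i$ and $\kappa_i$ as follows.

| Codeword | $\mathbf d_i$ | $\kappa_i$ | Has an unseen part |
|---|---|---|---|
| filler | $0$ | $0$ | no |
| supplier, for each literal $\ell$ | $\mathbf g_\ell$ | $0$ | yes |
| link, for each literal $\ell$ of variable $j$ | $\mathbf f_j-\mathbf g_\ell$ | $0$ | no |
| shortcut | $\mathbf e_1-\frac1n\sum_j\mathbf f_j$ | $0$ | no |
| rung $(C,\ell,h)$, for $0\le h\le H$ | $\mathbf e_1-N_h\mathbf g_{C,\ell}$ | $h\varepsilon\delta^2$ | no |
| bystanders | $0$ | $\gamma/\varepsilon$ | yes |

The target $\lambda\mathbf c$ and the codewords without unseen parts have norm below 1. We normalize them as follows. Replace each such codeword by a pair $\mathbf a_i\pm\mathbf a_i'$ of unit vectors, with $\mathbf a_i'$ in new probed coordinates. By symmetry and uniqueness, the dual solution vanishes on those coordinates, so it is unchanged. Pad the target in further probed coordinates on which all codewords vanish. This only translates $\mathcal R_*$.

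The padding can be rational, since the binary expansion of $ab$ writes a positive rational $a/b=ab/b^2$ as a sum of polynomially many rational squares. We include enough bystanders to form a fraction $1-\varepsilon$ of the final dictionary and take $p=k+4$. The whole record is computable in polynomial time. We ignore the padding from now on.

Write $v=\mathbf e_0^T\boldsymbol\theta-1/\varepsilon$ and $\phi_i=\varepsilon\omega_i$. The constraint $\mathbf b_i^T\boldsymbol\theta\le1$ becomes

$$(1-\varepsilon\kappa_i)v+\mathbf d_i^T\boldsymbol\theta+\mathbf z_i^T\boldsymbol\theta/\varepsilon\le\kappa_i. \tag{7}$$

We denote the inner products of $\boldsymbol\theta$ with $\mathbf e_1,\mathbf f_j,\mathbf g_\ell,\mathbf g_{C,\ell}$ by $P,\sigma_j,\pi_\ell,\pi_{C,\ell}$.

**Lemma 5.** *If the formula is unsatisfiable, every consistent dictionary has $\|\tilde{\boldsymbol\theta}-\mathbf e_0/\varepsilon\|\le(1+o(1))\delta$. This remains true if we require only $\|\mathbf z_i\|\le\rho_i$.*

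*Proof.* Take $\boldsymbol\theta=\tilde{\boldsymbol\theta}$ and $E=\|\boldsymbol\theta-\mathbf e_0/\varepsilon\|$. The inner product of (2) with $\boldsymbol\theta-\mathbf e_0/\varepsilon$ gives

$$E^2+\sum_i\big(|\omega_i|-(1-\varepsilon\kappa_i)\omega_i\big)=6v+P+\tau\sum_\ell\pi_\ell. \tag{8}$$

Every term on the left is nonnegative. The last term on the right is at most $\tau\sqrt{2n}\,E=o(\delta)E$.

The filler gives $v\le0$. A rung with $h=H$ then gives $6v+P\le S$. Hence $E\le2\sqrt S$. It follows that $\mathbf b_i^T\boldsymbol\theta\ge1-o(1)$ for all $i$, so $\boldsymbol\omega\ge0$. The sum on the left of (8) therefore equals $\sum_i\kappa_i\phi_i$, and it is at most $2S$.

*We first show that $v=0$.* The bystanders carry total flow at most $2S\varepsilon/\gamma=o(1)$. Put $\boldsymbol\psi=3\mathbf e_1+2\sum_j\mathbf f_j+\sum_\ell\mathbf g_\ell$. Every nonzero $\mathbf d_i$ has $\boldsymbol\psi^T\mathbf d_i\ge1$, so these codewords carry total flow at most $\boldsymbol\psi^T(\mathbf c-\boldsymbol\theta)=3+o(1)$. The $\mathbf e_0$ coordinate of (2) requires total flow at least $6-v\ge6$. Thus the filler has positive weight and its constraint is tight. This gives $v=0$, and hence $P\le S$.

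*We next show that*

$$P-\sum_i\kappa_i\phi_i\le(1+o(1))\delta^2. \tag{9}$$

We may assume $P>\delta^2$. The rungs with $h=0$ give $\pi_{C,\ell}\ge2P$ for all $C$ and $\ell$. For each variable, declare its cheaper literal false. Some clause $C$ then has three false literals. Taking $\ell$ to be a cheapest literal overall, we obtain

$$\frac1n\sum_{\ell'\text{ false}}\pi_{\ell'}\ge\pi_{C,\ell}\ge2P>P.$$

If the shortcut has positive weight, it is tight, so $\frac1n\sum_j\sigma_j=P$. For some $j$, then, $\sigma_j$ is below the prices of both literals of variable $j$. Both links of $j$ are slack and carry no flow. The $\mathbf f_j$ coordinate of (2) now shows that the shortcut carries flow $n\sigma_j\le nE$. Whether or not the shortcut is used, the $\mathbf e_1$ coordinate shows that the rungs carry total flow at least $1-(n+1)E$.

A rung $(C,\ell,h)$ with positive flow is tight, so $P=h\varepsilon\delta^2+N_h\pi_{C,\ell}$. If $h<H$, feasibility of rung $(C,\ell,h+1)$ yields

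$$\varepsilon N_h\pi_{C,\ell}\le(N_h-N_{h+1})\pi_{C,\ell}\le\varepsilon\delta^2.$$

So every rung with positive flow has $\kappa_i\ge P-\delta^2$, and this is also true for $h=H$. Therefore

$$\sum_i\kappa_i\phi_i\ge P-\delta^2-(n+1)ES.$$

Since $(n+1)ES=o(\delta^2)$, this proves (9).

Substituting into (8) gives $E^2\le(1+o(1))\delta^2+o(\delta)E$, which proves the lemma. ∎

**Lemma 6.** *If the formula is satisfiable, then $r_*\ge\sqrt S$. Moreover, each bystander has nonzero weight in every lasso solution for some consistent dictionary.*

*Proof.* Fix a satisfying assignment and a unit vector $\mathbf e\perp V$. Assign flows as follows:

- the shortcut carries $1-S$;
- the link of each false literal carries $\phi'=(1-S)/n-S$;
- the supplier of each false literal carries $\phi''=\phi'+\tau-S$;
- the filler carries the amount that brings the total to 6.

These flows are positive, and all other flows are zero. Since $n\phi''=1+\delta-(2n+1)S\in[1,2]$, the number $t=\sqrt{n\phi''S}$ is at least $\sqrt S$.

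Define $\boldsymbol\theta$ by $v=0$, $P=\sigma_j=S$, $\pi_\ell=S$ for false literals, $\pi_\ell=\tau$ for true literals, and unseen component $t\mathbf e$.

Give the unseen part of supplier $\ell$ the component $-\varepsilon\pi_\ell/t=o(1)$ along $\mathbf e$. Place the rest of its norm in a plane of $V^\perp$ orthogonal to $\mathbf e$. For the $n$ false literals, use the directions of a regular $n$-gon, so that these remainders cancel. Take the unseen parts of the bystanders orthogonal to $\mathbf e$.

Then $\sum_i\omega_i\mathbf z_i=-(n\phi''S/t)\mathbf e=-t\mathbf e$. The chosen flows satisfy all other coordinates of the first equation in (2).

In (7), the filler, the shortcut, all suppliers and the links of false literals are tight. The other links and the bystanders are slack. Every clause contains a true literal, so $\pi_{C,\ell}\ge\tau/n$, and (6) makes all rungs with $h<H$ feasible. Those with $h=H$ hold with equality. The constraints $\mathbf b_i^T\boldsymbol\theta\ge-1$ hold because $\boldsymbol\theta$ is within $o(1)$ of $\mathbf e_0/\varepsilon$. Thus $\boldsymbol\theta$ is the dual solution, and $r_*\ge t\ge\sqrt S$.

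Now change the unseen part of one bystander to $\rho_i\mathbf e$. Since $\rho_i\ge\sqrt{1-\varepsilon^2}>1-\varepsilon$, we get

$$\mathbf b_i^T\boldsymbol\theta=1-\gamma+\rho_it>1.$$

A lasso solution giving this codeword zero weight would also solve the problem with the codeword deleted. Its dual solution would then be $\boldsymbol\theta$, which is now infeasible. ∎

**Theorem 2.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, fix $r_0\in(0,1)$, and let $\lambda=\varepsilon/2$. Consider rational records with $p=k+4$, where $k$ is part of the input, and put*

$$L=(1-4\varepsilon)\,r_*\sqrt{\ln(1/r_*)}.$$

*(a) For every polynomial-time safe test, there is a record with $r_*<r_0$ and a set containing a fraction at least $1-\varepsilon$ of its codewords with the following property. Every codeword in the set has margin above $L$ and is rejected by $T_{\mathcal R_*}$, but the test rejects none of them.*

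*(b) No polynomial-time algorithm that always returns a ball containing $\mathcal R_*$ achieves radius at most $L$ on all records with $r_*<r_0$.*

*Both statements also hold in the model of §3.1.*

*Proof.* Suppose the formula is unsatisfiable. Lemma 5 gives $r_*\le(1+o(1))\delta<r_0$. In every consistent dictionary, each bystander has margin at least

$$\gamma-(1+o(1))\delta\ge\big((1-2\varepsilon)^{3/2}-o(1)\big)\,\delta\sqrt{\ln(1/\delta)}.$$

Now $(1-2\varepsilon)^{3/2}\ge1-3\varepsilon$, and $r\sqrt{\ln(1/r)}$ is increasing near zero. So for large $n$ this margin exceeds both $L$ and $2r_*$. In particular, $L<\gamma$ and $T_{\mathcal R_*}$ rejects all bystanders.

If the formula is satisfiable, Lemma 6 shows that no safe test rejects any bystander, and that $r_*>\gamma$.

A test violating (a) would therefore reject a bystander exactly when the formula is unsatisfiable. An algorithm violating (b) would return a radius below $\gamma$ exactly in that case. Either would decide 3-SAT in polynomial time. For the model of §3.1, take $\mathcal W=\{0\}$ and use the last sentence of Lemma 5. ∎

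## 5. CONCLUSION

We have quantified the tradeoff between tightness and time raised in [1], for tests that correlate all codewords with common probes and leave at least four dimensions unprobed. The strongest safe test is a region test of radius $r_*$. As $r_*\to0$ with $\lambda$ fixed, two projections in dimension $k+1$ give a dome that loses a factor of at most $(1+o(1))\sqrt{\ln(1/r_*)}$. Unless P = NP, no polynomial-time test lowers that leading constant for all $\lambda$.

The upper bound holds on every record with $r_*<1$. The lower bound is a worst-case statement with growing $k$, so better tests may exist for small $k$ or for structured dictionaries. We make no optimality claim for tests that use both residual identities and exact norms, or that probe different codewords with different vectors. We have not evaluated the lifted dome experimentally.
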